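\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\LL}{\mathcal L}
\newcommand{\CC}{\mathcal C}
\newcommand{\WW}{\mathcal W}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TO}{\widetilde{\mathcal O}}
\newcommand{\TT}{\widetilde{\Theta}}
\newcommand{\Abl}{A_{\mathrm{blind}}}
\newcommand{\Ain}{A_{\mathrm{inf}}}
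\newcommand{\htheta}{\widehat\theta}
\newcommand{\ttheta}{\widetilde\theta}

\begin{document}

\title{Variance-aware linear bandits with few variance observations\\ under heavy-tailed rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much variance feedback is needed for variance-aware regret in linear bandits whose noise has only a finite variance. The AdaOFUL algorithm of Li and Sun has regret $\TO(d\sqrt V+d)$, where $d$ is the dimension and $V$ is the sum of the conditional noise variances. It must be told the variance in each of the $T$ rounds. We allow the agent to query at most $Q$ of these variances. If it may look at a reward before deciding to query, then $\TT(d+\sqrt T)$ queries are necessary and sufficient for the AdaOFUL bound. If it must decide beforehand, the answer is $\TT(d+T/d)$. With polynomially fewer queries, the leading term $\TO(d\sqrt V)$ forces an additive term that is nearly linear in $T$. We also find the whole trade-off. Up to logarithmic factors, the smallest $A$ for which regret $A(\sqrt V+1)$ is achievable equals $d+d(T/Q^2)^{1/3}$ in the first model and $d+(d^2T/Q)^{1/3}$ in the second, provided $Q\ge d\,\mathrm{polylog}\,T$. It jumps to $\sqrt{dT}$ when $Q$ is a small fraction of $d$. The lower bounds hold for $d$ fixed arms with independent rewards. A one-pass algorithm matches them for arbitrary decision sets and martingale noise.
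\end{abstract}

\tableofcontents

\section{Introduction}

In a linear bandit, an agent repeatedly picks a vector in $\R^d$ and collects a noisy reward whose mean is an unknown linear function of that vector. Its regret is the expected reward it loses over $T$ rounds by not knowing the function. For light-tailed noise of unit scale, the optimal regret is $\TT(d\sqrt T)$ \citep{dani2008,abbasi2011}.

When the noise level changes from round to round, one can ask for more. A variance-aware bound replaces $T$ by $V=\sum_{t\le T}\nu_t^2$, where $\nu_t^2$ is the conditional variance of the reward collected in round $t$. For bounded noise, the bound $\TO(d\sqrt V+d)$ was first proved with observed variances \citep{zhou2022} and then without them \citep{zhao2023}. Variance feedback is therefore dispensable for bounded noise.

Heavy tails are different. \citet{li2023} showed that the same bound holds when the noise has nothing more than a finite variance, but their algorithm AdaOFUL reads $\nu_t$ in every round. Later work either keeps this feedback or replaces it by conditions on higher moments \citep{huang2023,wang2025,ye2025}. It is also known that an agent with no information about the scale of heavy-tailed noise cannot match one that has it \citep{genalti2024,genalti2026}. To our knowledge, nothing is known between these two extremes. A conditional variance is rarely free, since measuring it may take a replicated experiment or a run of a risk model. This leads to our question: \emph{how many of the $T$ variances does the agent need to see?}

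\paragraph{Our contributions}
We keep the noise model of \citet{li2023} and give the agent a budget of $Q$ variance queries. A query is \emph{blind} if it is made before the reward of that round is seen, and \emph{informed} if it may be made afterwards. Table~\ref{tab:main} gives the smallest $A$ for which regret $A(\sqrt V+1)$ is achievable. Each entry is proved by a lower bound and a matching algorithm.

\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
 & Blind queries & Informed queries\\
\midrule
Optimal $A$ when $Q\le (d-1)/10$ & $\sqrt{dT}$ & $\sqrt{dT}$\\[2pt]
Optimal $A$ when $Q\ge Cd\log^3T$ & $d+(d^2T/Q)^{1/3}$ & $d+d\,(T/Q^2)^{1/3}$\\[2pt]
Least $Q$ giving $A=\TO(d)$ & $d+T/d$ & $d+\sqrt T$\\
\bottomrule
\end{tabular}
\caption{Our results, up to logarithmic factors. AdaOFUL has $Q=T$ and $A=\TO(d)$.}
\label{tab:main}
\end{table}

For $T\ge d^2$, the feedback of AdaOFUL can thus be cut from $T$ variances to about $\sqrt T$, whatever the dimension, and no further. The $\sqrt T$ barrier remains if a query reveals the entire law of the noise, and if past rounds may be queried at any later time. It also remains if the regret bound is allowed an additive term $T^{0.99}$. To our knowledge, our algorithm is the first to attain the AdaOFUL bound from a sublinear number of variance observations with no further assumption on the noise.

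The usual lower bound for heavy tails hides the mean of an arm in a rare spike. This fails here, because a spike inflates the variance and a single query exposes it. We confine the spikes to a small random set of rounds, and choose the rewards of the other rounds so that the mixture looks exactly like a suboptimal arm. Our algorithm, AuditOFUL, does not try to locate such rounds. It certifies that they are few, and then bounds their effect on a least-squares estimate.

\paragraph{Outline}
Section~\ref{sec:prelim} defines the model. Section~\ref{sec:lower} gives the lower bounds and Section~\ref{sec:upper} the algorithm. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:conclusion} closes with open questions. The appendix contains the proofs.

\paragraph{Notation}
The Euclidean norm is $\|\cdot\|$, and $\|x\|_S^2=x^\top Sx$ for a positive semidefinite $S$. The point of $[a,b]$ nearest to $x$ is $x_{[a,b]}$, and $[n]=\{1,\dots,n\}$. The letters $c$ and $C$ denote positive absolute constants. The symbols $\TO$ and $\TT$ hide powers of $\log T$ and of $\log(1/\delta)$, where $\delta$ is the failure probability.

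\section{Preliminaries}\label{sec:prelim}

\subsection{Heavy-tailed Linear Bandit with Hidden Variances}

We use the noise model of \citet{li2023}, with their bounds on the features and the parameter normalized to one. Throughout, $2\le d\le T$.

\begin{defn}[Heavy-tailed linear bandit]\label{def:bandit}
An instance has an unknown $\theta^*\in\R^d$ with $\|\theta^*\|\le1$ and a filtration $(\F_t)$. In round $t$ the agent sees a finite subset $\D_t$ of the unit ball, picks $\phi_t\in\D_t$, and receives the $\F_t$-measurable reward $y_t=\langle\phi_t,\theta^*\rangle+\varepsilon_t$. Here $\D_t$ and $\phi_t$ are $\F_{t-1}$-measurable, $\E[\varepsilon_t\mid\F_{t-1}]=0$, and $\nu_t^2:=\E[\varepsilon_t^2\mid\F_{t-1}]<\infty$. We write
\[
\Reg(T)=\sum_{t=1}^T\max_{x\in\D_t}\langle x-\phi_t,\theta^*\rangle,
\qquad V=\sum_{t=1}^T\nu_t^2 .
\]
\end{defn}

The agent has no upper bound on $\nu_t$ or on $V$, and both may depend on its actions. No regret bound below depends on $|\D_t|$. An infinite decision set can therefore be replaced by a $1/T$-net, which adds at most one to the regret.

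\subsection{Variance Queries}

\begin{defn}[Blind and informed queries]\label{def:query}
An agent with budget $Q$ learns $\nu_t$ only if it queries round $t$, and it never makes more than $Q$ queries. With \emph{blind} queries, it decides after choosing $\phi_t$ and before seeing $y_t$. With \emph{informed} queries, it decides after seeing $y_t$. The coins used for this decision are independent of $(\F_{t-1},y_t)$ and are $\F_t$-measurable.
\end{defn}

\begin{defn}[Variance awareness]\label{def:aware}
For $A,B\ge0$, an agent is $(A,B)$-\emph{variance-aware} if on every instance
\[
\PP\big(\Reg(T)\le A\sqrt V+B\big)\ge 3/4 .
\]
Let $\Abl(Q)$ and $\Ain(Q)$ be the infimum of all $A$ for which an $(A,A)$-variance-aware agent with budget $Q$ exists, using blind and informed queries respectively.
\end{defn}

The agent may depend on $d$, $T$ and $Q$. In this language, \citet{li2023} proved that $\Abl(T)=\TO(d)$.

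\section{Lower Bounds on Variance-aware Regret}\label{sec:lower}

\subsection{Instance Description}

We describe the construction informally here and give it in full in Appendix~\ref{app:lower}. There are $d$ fixed arms. One is safe and pays $\Delta/2$ without noise. In the \emph{null} instance, the other $m=d-1$ arms pay i.i.d.\ rewards with mean zero and variance $\nu^2$.

In an \emph{alternative} instance, one of these arms has mean $\Delta$, and its rounds are of two kinds. In a \emph{calm} round the variance is exactly $\nu^2$, so a query returns the same answer as in the null. A random fraction $\rho$ of the rounds is \emph{wild}. In a wild round, an amount $\Delta/\rho$ of the mean is carried by a spike that is unlikely ever to be seen. Compared with the null, the visible rewards are too high in calm rounds and too low in wild rounds. We arrange that their mixture is exactly the null law.

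The agent has about $Q/m$ queries per arm, so we take $\rho\approx m/Q$. Against blind queries the wild rounds may be conspicuous. We make them outliers of size $\Delta/\rho$, which gives $\nu^2\approx\Delta^2/\rho$. An informed agent would query exactly these outliers. Against it we use Laplace noise of scale about $\Delta/\rho$, under which no reward value makes a round more than twice as likely to be wild. This gives $\nu^2\approx\Delta^2/\rho^2$, and it is the only difference between the two constructions.

In the null, a guarantee with coefficient $A\ge m$ permits about $n=A^2\nu^2/(m\Delta^2)$ pulls of a typical suboptimal arm. Spikes that stay hidden for $n$ pulls add only about $(n\Delta)^2$ to $V$. In the alternative, the agent then loses about $T\Delta$, while its guarantee allows about $An\Delta$. This forces $An\gtrsim T$.

\subsection{Regret Analysis}

\begin{thm}\label{thm:lower}
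Let $m=d-1$ and
\[
\Lambda=\begin{cases}
0 & \text{if } Q\le m/10,\\
10\,Q/m & \text{if } Q>m/10 \text{ and queries are blind},\\
1600\,(Q/m)^2 & \text{if } Q>m/10 \text{ and queries are informed}.
\end{cases}
\]
Every $(A,B)$-variance-aware agent with budget $Q$ satisfies $B\ge d/3$ and
\begin{equation}\label{eq:lower}
T\le\Big(11+\frac{290A}{m}\Big)\big(4A^2\Lambda+8B\big).
\end{equation}
This holds even if the guarantee is required only when $\D_t$ is the standard basis and the rewards are independent, with laws fixed in advance. For informed queries, it holds even if any past round may be queried and a query returns the whole law of $\varepsilon_t$.
\end{thm}

The reward law of an arm must be allowed to vary with the round, as it is in \citet{li2023}. Otherwise one query per arm would reveal every variance. Taking $B=A$ gives the lower bounds in the first two rows of Table~\ref{tab:main}.

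\begin{cor}\label{cor:lower}
If $Q\le(d-1)/10$, then $\Abl(Q)\ge\Ain(Q)\ge c\sqrt{dT}$. Otherwise
\[
\Abl(Q)\ge c\Big(d+\Big(\frac{d^2T}{Q}\Big)^{1/3}\Big),
\qquad
\Ain(Q)\ge c\Big(d+d\Big(\frac{T}{Q^2}\Big)^{1/3}\Big).
\]
The last two bounds hold even if the agent is promised that $\nu_t\le19$ in every round.
\end{cor}

One might hope to keep the leading term of AdaOFUL and pay for the missing feedback in a lower-order term. The next corollary, applied with $K=\mathrm{polylog}\,T$, rules this out.

\begin{cor}\label{cor:threshold}
Let $K\ge1$. If an agent with budget $Q$ is $\big(Kd,\,T/(10^4K)\big)$-variance-aware, then
\[
Q\ge c\Big(d+\frac{T}{K^3d}\Big)\ \text{ for blind queries},
\qquad
Q\ge c\Big(d+\sqrt{\frac{T}{K^3}}\Big)\ \text{ for informed queries}.
\]
\end{cor}

\section{Variance-aware Regret with Few Queries}\label{sec:upper}

\subsection{Algorithm Description}

AuditOFUL is summarized in Algorithm~\ref{alg:audit}. Given $\delta\in(0,1)$, it sets
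\[
J=\lceil\log_2T\rceil+1,\quad \iota=10+\log\frac{J^2}{\delta},\quad q=512\iota,\quad
\kappa=2d\log(1+T^2),\quad Q_0=\lfloor Q/J\rfloor .
\]
The factor by which its regret will exceed that of AdaOFUL is
\begin{equation}\label{eq:g}
g=\begin{cases}
\max\{1,(T/(\kappa Q_0))^{1/3}\} & \text{for blind queries},\\
\max\{1,4(T/Q_0^2)^{1/3}\} & \text{for informed queries}.
\end{cases}
\end{equation}
Let $\Gamma=1$ for blind queries and $\Gamma=g$ for informed queries, and put
\[
\ell_{\min}=\frac{\kappa g}{T},\qquad a_{\min}=\min\Big\{1,\frac{Q_0\,g}{8T}\Big\}.
\]

The algorithm runs in at most $J$ epochs and discards its data after each. Epoch $j=0,1,\dots$ uses the scale $M=2^jq$, which serves as a guess for $\sqrt V$.

\begin{algorithm}[t]
\DontPrintSemicolon
\For{$j=0$ \KwTo $J-1$}{
Set $M=2^jq$, discard all data, and set the alarm to $0$.\;
\While{the alarm is below $2\iota$ and this epoch has made fewer than $Q_0$ queries}{
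Begin the next round $t$, or stop if $T$ rounds have been played.\;
Play an action $\phi_t\in\D_t$ that maximizes the index \eqref{eq:index}.\;
\If{$\phi_t$ is not settled}{
Compute \eqref{eq:weights} and \eqref{eq:audit}, and draw $U_t$ uniformly from $[0,1]$.\;
\emph{Blind version:} query $\nu_t$ if $U_t\le a_t$, then observe $y_t$.\;
\emph{Informed version:} observe $y_t$, then query $\nu_t$ if $U_t\le p_t$.\;
Update \eqref{eq:ridge}, and either \eqref{eq:informed} or \eqref{eq:blind}.\;
Add $X_t$ from \eqref{eq:alarm} to the alarm.\;
}}}
Play arbitrarily, without queries, in any remaining rounds.\;
\caption{OFUL with audited variances (AuditOFUL)}\label{alg:audit}
\end{algorithm}

\paragraph{Weighted regression}
Each epoch keeps a matrix $H_t$, which is initially the identity. An action $x$ is \emph{settled} in round $t$ if $\|x\|_{H_{t-1}^{-1}}\le M\ell_{\min}$. Round $t$ is a \emph{learning round} if $\phi_t$ is not settled. Only learning rounds change the state of the algorithm. Let $\LL_t$ be the set of learning rounds of the current epoch up to and including round $t$. In a learning round we set
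\begin{equation}\label{eq:weights}
\ell_t=\frac{\|\phi_t\|_{H_{t-1}^{-1}}}{M},\qquad w_t=\frac1{M^2\ell_t},\qquad u_t=w_t\phi_t,\qquad z_t=(y_t)_{[-M,M]} .
\end{equation}
The ridge estimate from the clipped rewards is
\begin{equation}\label{eq:ridge}
H_t=I+\sum_{s\in\LL_t}w_s\phi_s\phi_s^\top,\qquad \htheta_t=H_t^{-1}\sum_{s\in\LL_t}u_sz_s .
\end{equation}
Unlike the weights of AdaOFUL, these do not involve $\nu_t$. The error of $\htheta_t$ scales with $M+\sqrt V$, but the agent does not know $V$. The queries are needed to compute a valid confidence width.

\paragraph{Auditing}
A learning round has an audit rate and a variance threshold,
\begin{equation}\label{eq:audit}
a_t=\max\{a_{\min},q\ell_t\},\qquad \tau_t^2=\Gamma^2M^2a_t .
\end{equation}
We call the round \emph{calm} if $\nu_t\le\tau_t$ and \emph{wild} otherwise. With $U_t$ uniform on $[0,1]$, the round adds
\begin{equation}\label{eq:alarm}
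X_t=\max\Big\{\one\{|y_t|>M\},\ \one\{U_t\le a_t\}\min\{1,\nu_t^2/\tau_t^2\}\Big\}
\end{equation}
to an alarm. The epoch ends when the alarm reaches $2\iota$ or the epoch has used $Q_0$ queries. Until then, with high probability, the calm rounds have total variance $\TO(\Gamma^2M^2)$ and the wild rounds have total audit rate $\TO(1)$. The variances of the wild rounds remain unbounded, and the two versions of the algorithm treat these rounds differently.

\paragraph{Confidence widths for informed queries}
This version keeps a second estimate $\ttheta_t$, initially zero. After seeing $y_t$ it computes
\[
r_t=z_t-\langle\phi_t,\ttheta_{t-1}\rangle_{[-1,1]},\qquad p_t=(r_t^2/\tau_t^2)_{[a_t,1]},
\]
and queries if $U_t\le p_t$. It then sets
\begin{equation}\label{eq:informed}
\widetilde z_t=z_t-\frac{r_t}{p_t}\one\{U_t\le p_t,\ \nu_t>\tau_t\},\qquad
\ttheta_t=H_t^{-1}\sum_{s\in\LL_t}u_s\widetilde z_s,\qquad
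\omega_t(x)=15g\iota\,\|x\|_{H_{t-1}^{-1}} .
\end{equation}
A calm round is left unchanged. In a wild round, the conditional mean of $\widetilde z_t$ is the agent's own prediction, and its conditional variance is at most $\tau_t^2$ however large $\nu_t$ is. The correction therefore neutralizes all wild rounds, although most of them may never be queried.

\paragraph{Confidence widths for blind queries}
This version uses $\ttheta_t=\htheta_t$ and widens the interval to cover the worst possible location of the wild rounds:
\begin{equation}\label{eq:blind}
\begin{gathered}
\omega_t(x)=15\iota\,\|x\|_{H_{t-1}^{-1}}+\sqrt{8\iota}\,\|H_{t-1}^{-1}x\|_{S_{t-1}},\\
S_t=\sum_{s\in\LL_t}\frac{v_s^2}{a_s}\,u_su_s^\top,\qquad
v_s=|z_s-\langle\phi_s,\htheta_{s-1}\rangle|+\omega_s(\phi_s).
\end{gathered}
\end{equation}
A large residual widens the interval only in the directions that it can affect. This is why $T/d$ blind queries suffice in place of $T$.

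\paragraph{Action selection}
The agent maximizes the index
\begin{equation}\label{eq:index}
\mathrm{Ind}_t(x)=\begin{cases}
\langle x,\htheta_{t-1}\rangle & \text{if $x$ is settled},\\
\langle x,\ttheta_{t-1}\rangle+\omega_t(x) & \text{otherwise}.
\end{cases}
\end{equation}
A settled action gets no bonus. Its estimate can be badly wrong only if $V$ is large, in which case the regret bound pays for the error.

\paragraph{The version without queries}
For very small budgets we make no queries and omit the stopping rule that involves $Q_0$. We take $g=\max\{1,\sqrt{T/\kappa}\}$ and $X_t=\one\{|y_t|>M\}$, and we give the index $1$ to every action that is not settled.

\subsection{Regret Analysis}

Theorem~\ref{thm:conf} shows that the widths are valid whatever the unobserved variances are. Theorem~\ref{thm:regret} then bounds the regret.

\begin{thm}\label{thm:conf}
For either query model, with probability at least $1-\delta$, the inequality
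\[
|\langle x,\ttheta_{t-1}-\theta^*\rangle|\le\omega_t(x)
\]
holds for all $x\in\R^d$ in every round $t$ of every epoch.
\end{thm}

\begin{thm}\label{thm:regret}
Suppose $Q_0\ge5000\iota\kappa$. For either query model, AuditOFUL makes at most $Q$ queries, and with probability at least $1-\delta$,
\begin{equation}\label{eq:regret}
\Reg(T)\le600\,J\iota\kappa g\,\big(\sqrt V+q\big)=\TO\big(d\,g\,(\sqrt V+1)\big).
\end{equation}
The version without queries satisfies \eqref{eq:regret} with its own value of $g$ and no condition on $Q_0$.
\end{thm}

We have $g=1$ once $Q_0\ge T/\kappa$ for blind queries, or $Q_0\ge8\sqrt T$ for informed queries. Together with Corollary~\ref{cor:threshold}, this gives the last row of Table~\ref{tab:main} whenever $T\ge d\,\mathrm{polylog}\,T$. Substituting \eqref{eq:g} into \eqref{eq:regret} with $\delta=1/4$ and comparing with Corollary~\ref{cor:lower} gives the other two rows.

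\begin{cor}\label{cor:main}
If $Q\le(d-1)/10$, then $\Abl(Q)$ and $\Ain(Q)$ are both $\TT(\sqrt{dT})$. If $Q\ge Cd\log^3T$, then
\[
\Abl(Q)=\TT\Big(d+\Big(\frac{d^2T}{Q}\Big)^{1/3}\Big),
\qquad
\Ain(Q)=\TT\Big(d+d\Big(\frac{T}{Q^2}\Big)^{1/3}\Big).
\]
\end{cor}

Thus the first $\TO(d)$ queries lower the coefficient from $\sqrt{dT}$ to $d+(dT)^{1/3}$ in both models. After that it decays as $Q^{-1/3}$ or $Q^{-2/3}$ until it reaches $d$.

\paragraph{Space and computational complexities}
AuditOFUL stores $\mathcal O(d^2)$ numbers and no past rewards. With rank-one updates of $H_t^{-1}$, round $t$ takes $\mathcal O(d^2|\D_t|)$ arithmetic operations.

\section{Related Work}\label{sec:related}

\paragraph{Variance-aware regret for linear bandits}
\citet{kirschner2018} and \citet{zhou2022} weight light-tailed observations by their known noise levels. \citet{zhao2023} obtain $\TO(d\sqrt V+dR)$ without variance feedback when the noise is bounded by a known $R\ge1$. The lower bounds of \citet{jia2024} and \citet{he2025} concern the dependence on $V$ and on the dimension under light tails. They do not involve a budget of variance observations.

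\paragraph{Heavy-tailed rewards}
Earlier algorithms assume a known bound on a moment of the rewards \citep{bubeck2013,shao2018}. The closest work to ours is \citet{li2023}. \citet{huang2023} extend it to moments below two, and \citet{wang2025} give a one-pass version. Both use the noise moment of every round. \citet{ye2025} treat nonlinear models, either with known variances or under the condition $\Var(\varepsilon_t^2)\le C\,\Var(\varepsilon_t)$. For linear MDPs, \citet{li2023} estimate the variances, using a linear model for the second moment and a bound on the variance of the squared reward.

\paragraph{Adaptation to an unknown scale}
Hiding part of a mean in a rare event goes back to \citet{bahadur1956}. \citet{hadiji2023}, \citet{genalti2024} and \citet{genalti2026} use it to find the price of an unknown range or moment bound in multi-armed bandits. \citet{do2026} characterize the reward laws for which this price can be avoided. Our case $Q\le(d-1)/10$ is a variant of these arguments. The calm and wild mixture, which is needed for larger budgets, is new as far as we know. Withdrawing the bonus from settled actions is similar in spirit to the explore-then-commit rule of \citet{genalti2026}. Choosing the clipping level from the data is similar to the trimming of \citet{genalti2024}.

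\paragraph{Costly feedback}
\citet{seldin2014} and \citet{efroni2021} charge for or ration observations of the rewards. \citet{bacchiocchi2026} ration queries that reveal the best action. In our model the rewards are free, and a query concerns only the noise.

\paragraph{Borrowed tools}
Weights inversely proportional to $\|\phi_t\|_{H_{t-1}^{-1}}$ were used against corruption by \citet{he2022}, and they also appear in \citet{zhou2022} and in AdaOFUL. Lemma~\ref{lem:vector} is a variant of the self-normalized inequality of \citet{zhao2023}, and we prove it by the method of \citet{pinelis1994}. The correction in \eqref{eq:informed} is inverse probability weighting \citep{horvitz1952}. The second term of \eqref{eq:blind} has the form of a sandwich variance \citep{white1980}.

\section{Conclusion}\label{sec:conclusion}

Under heavy tails, variance feedback can be reduced by a polynomial factor but not removed. The AdaOFUL bound needs $\TT(d+\sqrt T)$ informed queries or $\TT(d+T/d)$ blind ones, and smaller budgets raise the regret by the factors in Corollary~\ref{cor:main}. Our bounds leave logarithmic gaps, including in the location of the jump near $Q=d$. A linear bandit is a linear MDP with horizon one, so the lower bounds also apply to linear MDPs in which queries replace a model of the reward variance. We have not determined how the number of queries must grow with the horizon.

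\begin{thebibliography}{25}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi2011}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem[Bacchiocchi et~al.(2026)]{bacchiocchi2026}
F.~Bacchiocchi, M.~Castiglioni, A.~Marchesi, and F.~E. Stradi. Multi-armed bandits with best-action queries. arXiv:2605.08287, 2026.

\bibitem[Bahadur and Savage(1956)]{bahadur1956}
R.~R. Bahadur and L.~J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. \emph{Annals of Mathematical Statistics}, 27, 1956.

\bibitem[Bubeck et~al.(2013)]{bubeck2013}
S.~Bubeck, N.~Cesa-Bianchi, and G.~Lugosi. Bandits with heavy tail. \emph{IEEE Transactions on Information Theory}, 59, 2013.

\bibitem[Dani et~al.(2008)]{dani2008}
V.~Dani, T.~P. Hayes, and S.~M. Kakade. Stochastic linear optimization under bandit feedback. In \emph{COLT}, 2008.

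\bibitem[Do and Nguyen(2026)]{do2026}
N.~T. Do and D.~H. Nguyen. Visible tails: Characterizing adaptation to unknown moments in heavy-tailed bandits. arXiv:2611.12140, 2026.

\bibitem[Efroni et~al.(2021)]{efroni2021}
Y.~Efroni, N.~Merlis, A.~Saha, and S.~Mannor. Confidence-budget matching for sequential budgeted learning. In \emph{ICML}, 2021.

\bibitem[Genalti et~al.(2024)]{genalti2024}
G.~Genalti, L.~Marsigli, N.~Gatti, and A.~M. Metelli. $(\epsilon,u)$-adaptive regret minimization in heavy-tailed bandits. In \emph{COLT}, 2024.

\bibitem[Genalti and Metelli(2026)]{genalti2026}
G.~Genalti and A.~M. Metelli. Parameter-free heavy-tailed bandits. arXiv:2607.29460, 2026.

\bibitem[Hadiji and Stoltz(2023)]{hadiji2023}
H.~Hadiji and G.~Stoltz. Adaptation to the range in $K$-armed bandits. \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[He and Gu(2025)]{he2025}
J.~He and Q.~Gu. Variance-dependent regret lower bounds for contextual bandits. arXiv:2503.12020, 2025.

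\bibitem[He et~al.(2022)]{he2022}
J.~He, D.~Zhou, T.~Zhang, and Q.~Gu. Nearly optimal algorithms for linear contextual bandits with adversarial corruptions. In \emph{NeurIPS}, 2022.

\bibitem[Horvitz and Thompson(1952)]{horvitz1952}
D.~G. Horvitz and D.~J. Thompson. A generalization of sampling without replacement from a finite universe. \emph{Journal of the American Statistical Association}, 47, 1952.

\bibitem[Huang et~al.(2023)]{huang2023}
J.~Huang, H.~Zhong, L.~Wang, and L.~F. Yang. Tackling heavy-tailed rewards in reinforcement learning with function approximation: Minimax optimal and instance-dependent regret bounds. In \emph{NeurIPS}, 2023.

\bibitem[Jia et~al.(2024)]{jia2024}
Z.~Jia, J.~Qian, A.~Rakhlin, and C.-Y. Wei. How does variance shape the regret in contextual bandits? arXiv:2410.12713, 2024.

\bibitem[Kirschner and Krause(2018)]{kirschner2018}
J.~Kirschner and A.~Krause. Information directed sampling and bandits with heteroscedastic noise. In \emph{COLT}, 2018.

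\bibitem[Li and Sun(2023)]{li2023}
X.~Li and Q.~Sun. Variance-aware robust reinforcement learning with linear function approximation under heavy-tailed rewards. arXiv:2303.05606, 2023.

\bibitem[Pinelis(1994)]{pinelis1994}
I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22, 1994.

\bibitem[Seldin et~al.(2014)]{seldin2014}
Y.~Seldin, P.~Bartlett, K.~Crammer, and Y.~Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. In \emph{ICML}, 2014.

\bibitem[Shao et~al.(2018)]{shao2018}
H.~Shao, X.~Yu, I.~King, and M.~R. Lyu. Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. In \emph{NeurIPS}, 2018.

\bibitem[Wang et~al.(2025)]{wang2025}
J.~Wang, Y.-J. Zhang, P.~Zhao, and Z.-H. Zhou. Heavy-tailed linear bandits: Huber regression with one-pass update. In \emph{ICML}, 2025.

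\bibitem[White(1980)]{white1980}
H.~White. A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity. \emph{Econometrica}, 48, 1980.

\bibitem[Ye et~al.(2025)]{ye2025}
C.~Ye, Y.~Jin, A.~Agarwal, and T.~Zhang. Catoni contextual bandits are robust to heavy-tailed rewards. arXiv:2502.02486, 2025.

\bibitem[Zhao et~al.(2023)]{zhao2023}
H.~Zhao, J.~He, D.~Zhou, T.~Zhang, and Q.~Gu. Variance-dependent regret bounds for linear bandits and reinforcement learning: Adaptivity and computational efficiency. In \emph{COLT}, 2023.

\bibitem[Zhou and Gu(2022)]{zhou2022}
D.~Zhou and Q.~Gu. Computationally efficient horizon-free reinforcement learning for linear mixture MDPs. In \emph{NeurIPS}, 2022.

\end{thebibliography}

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\paragraph{Overview}
Appendix~\ref{app:lower} proves the lower bounds and Appendix~\ref{app:upper} analyzes AuditOFUL. Appendix~\ref{app:aux} proves the two concentration inequalities used in that analysis.

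\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\subsection{Proof of Theorem~\ref{thm:lower}}

The decision set is the standard basis, and we call its $j$-th vector arm $j$. We view the agent as a deterministic function of its observations and a random seed.

\paragraph{The additive term}
Let $\theta^*$ be a uniformly random basis vector, and let there be no noise. Until the optimal arm is pulled, all rewards are zero and the queries carry no information. So with probability at least $1/2$, the first $\lfloor d/2\rfloor$ pulls miss that arm. Since $V=0$ and the guarantee fails with probability at most $1/4$, we get $B\ge\lfloor d/2\rfloor\ge d/3$.

For the rest of the proof, fix $\Delta\in(0,1/2]$ and put
\[
\bar N=4A^2\Lambda+4B/\Delta,\qquad n=10\bar N/m .
\]
We will show that
\begin{equation}\label{eq:general}
T\le(11+290A/m)\,\bar N .
\end{equation}
The choice $\Delta=1/2$ gives \eqref{eq:lower}.

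\paragraph{Visible rewards}
We construct $\rho\in(0,1]$ and a random pair $(W,Y)$, where $W\in\{0,1\}$ marks a wild round and $\PP(W=1)=\rho$. With $\nu^2=\Var(Y)$, the pair satisfies
\begin{equation}\label{eq:pair}
\E[Y\mid W]=\Delta-\frac{\Delta}{\rho}W,\qquad
\Var(Y\mid W=0)\le\nu^2\le\Lambda\Delta^2,\qquad
\Var(Y\mid W=1)\le\Lambda\Delta^2 .
\end{equation}
In particular $\E Y=0$. Statements conditional on $W=0$ are void when $\rho=1$.

\emph{Case 1: $Q\le m/10$.} Take $\rho=1$ and $Y=0$.

\emph{Case 2: $Q>m/10$, blind queries.} Take $\rho=m/(10Q)$ and $Y=\Delta-(\Delta/\rho)W$. Both conditional variances vanish, and $\nu^2=\Delta^2(1-\rho)/\rho\le\Lambda\Delta^2$.

\emph{Case 3: $Q>m/10$, informed queries.} Take $\rho=m/(20Q)$ and $b=\Delta/\log\frac1{1-\rho}\le\Delta/\rho$. Let $f(y)=e^{-|y|/b}/(2b)$. Then $1-\rho\le f(y-\Delta)/f(y)\le1/(1-\rho)$, so
\[
h(y)=\frac{f(y)-(1-\rho)f(y-\Delta)}{\rho}
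\]
is a probability density with $0\le h\le2f$. Let $Y$ have density $f(\cdot-\Delta)$ given $W=0$, and density $h$ given $W=1$. Then $Y$ has density $f$. Hence $\E Y=0$ and $\E[Y\mid W=0]=\Delta$, which gives the identity in \eqref{eq:pair}. Moreover,
\[
\Var(Y\mid W=0)=\nu^2=2b^2,\qquad
\Var(Y\mid W=1)\le\int y^2h(y)\,dy\le4b^2\le\frac{4\Delta^2}{\rho^2}=\Lambda\Delta^2 .
\]
In this case we also have
\begin{equation}\label{eq:posterior}
\PP(W=1\mid Y)=\rho\,h(Y)/f(Y)\le2\rho .
\end{equation}

\paragraph{Spikes}
Let $\gamma_0=\min\{1,1/(20n)\}$ and $\gamma_1=\min\{1,1/(20\rho n)\}$. Define $Z$, conditionally independent of $Y$ given $W$, as follows.
\begin{itemize}
\item Given $W=0$, let $Z=\pm\sqrt{(\nu^2-\Var(Y\mid W=0))/\gamma_0}$ with probability $\gamma_0/2$ each, and $Z=0$ otherwise.
\item Given $W=1$, let $Z=\Delta/(\rho\gamma_1)$ with probability $\gamma_1$, and $Z=0$ otherwise.
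\end{itemize}
Then $\PP(Z\ne0)\le\gamma_0+\rho\gamma_1\le1/(10n)$. Also $\Var(Z\mid W=1)=(\Delta/\rho)^2(1-\gamma_1)/\gamma_1\le20n\Delta^2/\rho$. Combining this with \eqref{eq:pair},
\begin{equation}\label{eq:spiked}
\E[Y+Z\mid W]=\Delta,\quad \Var(Y+Z\mid W=0)=\nu^2,\quad
\Var(Y+Z\mid W=1)\le\Lambda\Delta^2+\frac{20n\Delta^2}{\rho}.
\end{equation}

\paragraph{Instances}
Let $(W_{t,j},Y_{t,j},Z_{t,j})$, for $t\in[T]$ and $j\in[m]$, be independent copies of $(W,Y,Z)$. Let $I$ be uniform on $[m]$, independent of these copies and of the seed. In every instance, arm $d$ pays $\Delta/2$ without noise.

In the null instance, arm $j\le m$ pays $Y_{t,j}$ in round $t$. It has mean zero and variance $\nu^2$. The variables $W_{t,j}$ are not part of the filtration of this instance and serve only in the analysis.

The alternative is the same, except that arm $I$ pays $Y_{t,I}+Z_{t,I}$. We regard each value of $(I,W_{1,I},\dots,W_{T,I})$ as a separate instance. Given this value, the rewards are independent with fixed laws. By \eqref{eq:spiked}, arm $I$ has mean $\Delta$ in every round, and $\|\theta^*\|^2=5\Delta^2/4\le1$.

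If arm $I$ is pulled in a round with $W_{t,I}=0$, a query of that round returns $\nu$, as in the null. In Case~3 we have $Z=0$ given $W=0$, so even the law of the noise is the same as in the null.

\paragraph{Coupling}
Run the agent with the same seed on the null and on the alternative. In the null run, let $N_j$ count the pulls of arm $j$, and let $N=\sum_{j\le m}N_j$. We discard six events.
\begin{enumerate}
\item \emph{The guarantee fails in the null run.} This has probability at most $1/4$. Otherwise $N\Delta/2\le A\Delta\sqrt{\Lambda N}+B$. Since $2A\sqrt{\Lambda N}\le N/2+2A^2\Lambda$, this gives $N\le\bar N$.

\item \emph{The guarantee fails in the alternative run.} This has probability at most $1/4$, by averaging over the instances.

\item \emph{$N\le\bar N$ and $N_I>n$.} The null run is independent of $I$. By Markov's inequality, the probability is at most $\bar N/(mn)=1/10$.

\item \emph{One of the first $\lfloor n\rfloor$ pulls of arm $I$ in the null run has $Z_{t,I}\neq0$.} Whether round $t$ is such a pull depends only on $I$, the seed and earlier rounds. It is therefore independent of $(W_{t,I},Z_{t,I})$. The probability is at most $n\,\PP(Z\ne0)\le1/10$.

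\item \emph{More than $10\rho n$ of these pulls have $W_{t,I}=1$.} By the same independence, their expected number is at most $\rho n$. The probability is at most $1/10$.

\item \emph{The null run queries a round $t$ in which it pulled arm $I$ and $W_{t,I}=1$.} Let $G$ count the queried rounds $t$ of the null run in which the pulled arm $j$ satisfies $j\le m$ and $W_{t,j}=1$. We claim that $\E G\le m/10$.

In Case~1, $G\le Q\le m/10$. In Case~2, the arm and the query decision of round $t$ depend only on the seed and earlier rounds, so $\E G\le\rho Q=m/10$. In Case~3, the answers to queries in the null are determined by the arms pulled, so the whole null run is a function of the seed and the array $(Y_{t,j})$. Conditioning on these and using \eqref{eq:posterior} gives $\E G\le2\rho Q=m/10$, whenever the queries are made.

At most $G$ values of $I$ cause the event, and $I$ is independent of the null run and of $(W_{t,j})$. So its probability is at most $\E G/m\le1/10$.
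\end{enumerate}

\paragraph{Putting pieces together}
The six probabilities sum to at most $9/10$, so some outcome avoids all six events. For this outcome $N\le\bar N$ and $N_I\le n$. By induction over the agent's observations, the two runs receive the same rewards and the same answers. Hence they pull the same arms.

In the alternative run, every pull of an arm other than $I$ costs at least $\Delta/2$, so $\Reg(T)\ge(T-n)\Delta/2$. By \eqref{eq:pair} and \eqref{eq:spiked},
\[
V\le\Lambda\Delta^2\bar N+10\rho n\cdot\frac{20n\Delta^2}{\rho}=\Delta^2(\Lambda\bar N+200n^2).
\]
The guarantee in the alternative run now gives
\[
T\le n+29An+2A\sqrt{\Lambda\bar N}+2B/\Delta .
\]
The last two terms sum to at most $\bar N/2+2A^2\Lambda+2B/\Delta=\bar N$. Since $n=10\bar N/m\le10\bar N$, this proves \eqref{eq:general}. \qed

\subsection{Proof of Corollary~\ref{cor:lower}}

Let $B=A$. Then $A\ge d/3$, so $11+290A/m\le323A/m$. If $\Lambda=0$, then \eqref{eq:lower} gives $T\le2584A^2/m$. This is the first claim, since $m\ge d/2$ and a blind agent is also an informed one.

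Otherwise $\Lambda\ge1$. Take $\Delta=1/(3A\Lambda)$, which is at most $1/2$ because $A\ge2/3$. Then $\bar N=16A^2\Lambda$, and \eqref{eq:general} gives $A^3\ge mT/(5168\Lambda)$. Substituting $\Lambda$ and combining with $A\ge d/3$ proves both bounds.

It remains to bound the variances of the instances used. In Cases~2 and~3 we have $\Lambda\rho\ge1$. By \eqref{eq:spiked}, every variance is at most
\[
\Lambda\Delta^2+\frac{20n\Delta^2}{\rho}=\frac1{9A^2\Lambda}+\frac{3200}{9m\Lambda\rho}<19^2 .
\]
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:threshold}}

With $A=Kd$ and $m\ge d/2$, inequality \eqref{eq:lower} gives $T\le591K(4K^2d^2\Lambda+8B)$. Since $591K\cdot8B\le T/2$, we obtain $\Lambda\ge T/(4728K^3d^2)$. In particular $\Lambda>0$, so $Q>m/10$. The two formulas for $\Lambda$ then give the claims. \qed

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

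Fix an epoch, so that $M$ is a constant. Let $\LL$ be the set of all its learning rounds. Split $\LL_t$ into the calm rounds $\CC_t$ and the wild rounds $\WW_t$. Membership of round $t$ in these sets is $\F_{t-1}$-measurable, and so are $\ell_t,w_t,u_t,a_t$ and $\tau_t$. All summands below are set to zero outside $\LL$. We write $\E_t=\E[\,\cdot\mid\F_{t-1}]$ and $\mu_t=\langle\phi_t,\theta^*\rangle\in[-1,1]$.

\subsection{Basic Estimates}

\begin{lem}\label{lem:basic}
For $t\in\LL$ we have $\ell_t\le1/q$, $a_t\le1$, $\|u_t\|_{H_{t-1}^{-1}}=1/M$ and $w_t\|\phi_t\|^2_{H_{t-1}^{-1}}=\ell_t$. Moreover,
\[
\sum_{t\in\LL}\ell_t\le\kappa,\qquad |\LL|\le T/g,\qquad \sum_{t\in\LL}a_t\le Q_0/8+q\kappa .
\]
\end{lem}

\begin{proof}
Since $H_{t-1}\succeq I$, we have $\ell_t\le1/M\le1/q$, and so $a_t\le1$. The two identities follow from \eqref{eq:weights}.

A learning round has $\ell_t>\ell_{\min}\ge1/T$. Hence $w_t\le T$ and $H_t\preceq(1+T^2)I$. Since $\det H_t=(1+\ell_t)\det H_{t-1}$ and $\ell_t\le2\log(1+\ell_t)$, we get $\sum\ell_t\le2d\log(1+T^2)=\kappa$. It follows that $|\LL|\le\kappa/\ell_{\min}=T/g$, and $\sum a_t\le a_{\min}|\LL|+q\kappa\le Q_0/8+q\kappa$.
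\end{proof}

\begin{lem}[Clipping]\label{lem:clip}
Let $\xi_t=z_t-\mu_t$ and $\pi_t=\PP(|y_t|>M\mid\F_{t-1})$. For $t\in\LL$,
\[
|\xi_t|\le2M,\qquad \E_t\xi_t^2\le\nu_t^2,\qquad |\E_t\xi_t|\le\nu_t\sqrt{\pi_t},\qquad \pi_t\le4\nu_t^2/M^2 .
\]
\end{lem}

\begin{proof}
As $\mu_t\in[-M,M]$, the point $z_t$ lies between $\mu_t$ and $y_t$. This gives the first two bounds, and also $|y_t-z_t|\le|\varepsilon_t|\one\{|y_t|>M\}$. Since $\E_t\xi_t=\E_t(z_t-y_t)$, the third bound follows from the Cauchy--Schwarz inequality. The last is Chebyshev's inequality with $M-1\ge M/2$.
\end{proof}

\begin{lem}[Correction]\label{lem:correct}
In the informed version, let $\widetilde\xi_t=\widetilde z_t-\mu_t$ and $e_t=\mu_t-\langle\phi_t,\ttheta_{t-1}\rangle_{[-1,1]}$. In a calm round $\widetilde\xi_t=\xi_t$. In a wild round,
\[
|\widetilde\xi_t|\le3gM,\qquad \E_t\widetilde\xi_t=-e_t,\qquad \E_t\widetilde\xi_t^{\,2}\le e_t^2+\tau_t^2 .
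\]
\end{lem}

\begin{proof}
The calm case is immediate. Since $r_t=\xi_t+e_t$, in a wild round
\[
\widetilde\xi_t=-e_t+r_t\big(1-\one\{U_t\le p_t\}/p_t\big).
\]
Given $\F_{t-1}$ and $y_t$, the last term has mean zero, variance $r_t^2(1/p_t-1)$, and absolute value at most $|r_t|/p_t$. It vanishes if $p_t=1$. If $p_t<1$, then $p_t=\max\{a_t,r_t^2/\tau_t^2\}$. In that case $r_t^2/p_t\le\tau_t^2$ and $p_t\ge(a_tr_t^2/\tau_t^2)^{1/2}=|r_t|/(gM)$. Finally, $e_t$ is $\F_{t-1}$-measurable and $|e_t|\le2$.
\end{proof}

\subsection{High-Probability Events}

Let $\mathcal E$ be the event that the following bounds hold in each of the $J$ epochs.
\begin{enumerate}
\item Both inequalities of Lemma~\ref{lem:scalar} for $X_t$.
\item The first inequality of Lemma~\ref{lem:scalar} for the query indicators, and for $\xi_t^2/(4M^2)$.
\item Lemma~\ref{lem:vector} for $\zeta_t=\xi_t$ and each $R\in\{2^iM:i\in[J]\}$.
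\item Lemma~\ref{lem:vector} for $\zeta_t=\widetilde\xi_t$ and $R=3gM$ in the informed version, or for $\zeta_t=\xi_t\one\{\nu_t\le\tau_t\}$ and $R=2M$ in the blind version.
\end{enumerate}
By a union bound, $\mathcal E$ fails with probability at most $J(2J+6)e^{-\iota}\le8J^2e^{-\iota}\le\delta$. We work on $\mathcal E$ from now on.

\begin{lem}[Alarm]\label{lem:alarm}
At every time $t$ of the epoch,
\begin{equation}\label{eq:cert}
\sum_{s\in\LL_t}\pi_s\le8\iota,\qquad
\sum_{s\in\LL_t}\min\{\nu_s^2,\tau_s^2\}\le8\iota\Gamma^2M^2,\qquad
\sum_{s\in\WW_t}a_s\le8\iota,\qquad
\sum_{s\in\CC_t}|\E_s\xi_s|\le8\iota\Gamma M .
\end{equation}
If the alarm reaches $2\iota$, then $M\le\sqrt V$. The first bound in \eqref{eq:cert} and the last claim also hold for the version without queries.
\end{lem}

\begin{proof}
The two terms in \eqref{eq:alarm} have conditional means $\pi_s$ and $\min\{\nu_s^2,\tau_s^2\}/(\Gamma M)^2$. Each of these is at most $\E_sX_s$. The alarm never exceeds $2\iota+1\le3\iota$, so $\sum\E_sX_s\le8\iota$ by Lemma~\ref{lem:scalar}. This gives the first two bounds.

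The third bound is the second restricted to wild rounds. For the fourth, Lemma~\ref{lem:clip} and the Cauchy--Schwarz inequality give
\[
\sum_{\CC_t}|\E_s\xi_s|\le\Big(\sum_{\CC_t}\nu_s^2\Big)^{1/2}\Big(\sum_{\CC_t}\pi_s\Big)^{1/2}\le8\iota\Gamma M .
\]

Finally, $\E_sX_s$ is at most the sum of the two conditional means, so $\E_sX_s\le5\nu_s^2/M^2$. If the alarm reaches $2\iota$, then $2\iota\le10V/M^2+\iota$. Since $\iota\ge10$, this gives $M^2\le V$. Without queries, the same argument applies to the first term of \eqref{eq:alarm} alone.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conf}}

\paragraph{Informed queries}
Let $\beta=15g\iota$. We show by induction that $\|\ttheta_t-\theta^*\|_{H_t}\le\beta$, which implies the claim by the Cauchy--Schwarz inequality. At the start of the epoch the left side is at most $1$. In general,
\[
\ttheta_t-\theta^*=H_t^{-1}\Big(\sum_{s\in\LL_t}u_s\widetilde\xi_s-\theta^*\Big),\qquad \|\theta^*\|_{H_t^{-1}}\le1 .
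\]
By Lemmas~\ref{lem:vector}, \ref{lem:clip} and~\ref{lem:correct}, together with \eqref{eq:cert},
\begin{align*}
M\Big\|\sum_{s\in\LL_t}u_s\widetilde\xi_s\Big\|_{H_t^{-1}}
&\le8\iota gM+\sum_{\WW_t}|e_s|+\frac{8\iota g^2M^2+\sum_{\WW_t}e_s^2}{3gM}+3gM\iota\\
&\le14g\iota M+2\sum_{\WW_t}|e_s| .
\end{align*}
The induction hypothesis gives
\begin{equation}\label{eq:pred}
|e_s|\le|\langle\phi_s,\ttheta_{s-1}-\theta^*\rangle|\le\beta M\ell_s\qquad(s\in\LL_t).
\end{equation}
Also $\sum_{\WW_t}\ell_s\le\sum_{\WW_t}a_s/q\le1/64$. Therefore $\|\ttheta_t-\theta^*\|_{H_t}\le1+14g\iota+\beta/32\le\beta$.

\paragraph{Blind queries}
We again use induction. The claim holds in the first round of the epoch, where $\htheta=0$ and $H=I$. Suppose it holds up to round $t$. Then the definition of $v_s$ gives
\begin{equation}\label{eq:v}
|\xi_s|\le v_s\le|\xi_s|+2\omega_s(\phi_s)\qquad(s\in\LL_t).
\end{equation}
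We split the error as
\[
\langle x,\htheta_t-\theta^*\rangle=x^\top H_t^{-1}\Big(\sum_{s\in\CC_t}u_s\xi_s-\theta^*\Big)+\sum_{s\in\WW_t}(x^\top H_t^{-1}u_s)\,\xi_s .
\]
By Lemma~\ref{lem:vector} and \eqref{eq:cert} with $\Gamma=1$, the first term has absolute value at most
\[
(8\iota+4\iota+2\iota+1)\|x\|_{H_t^{-1}}\le15\iota\|x\|_{H_t^{-1}} .
\]
By the Cauchy--Schwarz inequality, \eqref{eq:cert} and \eqref{eq:v}, the second has absolute value at most
\[
\Big(\sum_{\WW_t}a_s\Big)^{1/2}\Big(\sum_{\WW_t}\frac{v_s^2}{a_s}(x^\top H_t^{-1}u_s)^2\Big)^{1/2}\le\sqrt{8\iota}\,\|H_t^{-1}x\|_{S_t} .
\]
These two bounds add up to $\omega_{t+1}(x)$. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}

There are at most $J$ epochs with at most $Q_0$ queries each, so the budget is always respected. If $\sqrt V>T$, then $\Reg(T)\le2T\le2\sqrt V$ and we are done. Assume from now on that $\sqrt V\le T$. We need three lemmas.

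\begin{lem}[Scales]\label{lem:scale}
Every round belongs to an epoch, and every epoch that starts has $M\le q+2\sqrt V$.
\end{lem}

\begin{proof}
We show that an epoch can be ended by a stopping rule only if $M\le\sqrt V$. This suffices, because the scale starts at $q$ and doubles, and the last scale $2^{J-1}q$ exceeds $T$. Lemma~\ref{lem:alarm} covers the alarm, so consider the number of queries.

In the blind version, Lemmas~\ref{lem:scalar} and~\ref{lem:basic} bound this number by $2\sum a_t+\iota\le Q_0/4+1025\iota\kappa<Q_0$. So the query rule never ends an epoch.

In the informed version, $r_t=\xi_t+e_t$ gives $\E_tp_t\le a_t+2(\nu_t^2+e_t^2)/\tau_t^2$. The choice \eqref{eq:g} ensures $g^2a_{\min}\ge8/Q_0$, so $2\nu_t^2/\tau_t^2\le Q_0\nu_t^2/(4M^2)$. By \eqref{eq:pred} and $a_t\ge q\ell_t$,
\[
\frac{2e_t^2}{\tau_t^2}\le\frac{450\iota^2\ell_t^2}{a_t}\le\iota\ell_t .
\]
The number of queries is therefore at most
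\[
2\sum_{t\in\LL}\E_tp_t+\iota\le\frac{Q_0}{4}+1027\iota\kappa+\frac{Q_0V}{2M^2}\le\frac{Q_0}{2}\Big(1+\frac V{M^2}\Big).
\]
It can reach $Q_0$ only if $M^2\le V$.
\end{proof}

\begin{lem}[Settled actions]\label{lem:settled}
If $x$ is settled in round $t$, then $|\langle x,\htheta_{t-1}-\theta^*\rangle|\le4\iota\ell_{\min}(M+\sqrt V)$.
\end{lem}

\begin{proof}
Let $R$ be the smallest of the numbers $2^iM$, $i\in[J]$, that is at least $\sqrt V$. It exists because $\sqrt V\le T$, and $R\le2(M+\sqrt V)$. By Lemma~\ref{lem:clip} and the first bound in \eqref{eq:cert}, we have $\sum_{\LL}|\E_s\xi_s|\le\sqrt{8\iota V}$ and $\sum_{\LL}\E_s\xi_s^2\le V$. Lemma~\ref{lem:vector} then gives
\[
M\|\htheta_{t-1}-\theta^*\|_{H_{t-1}}\le M+\sqrt{8\iota V}+V/R+R\iota\le4\iota(M+\sqrt V).
\]
The claim follows from $\|x\|_{H_{t-1}^{-1}}\le M\ell_{\min}$.
\end{proof}

\begin{lem}[Sum of widths]\label{lem:width}
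Write $\omega_t=\omega_t(\phi_t)$. For either query model, $\sum_{t\in\LL}\omega_t\le94\iota\kappa g(M+\sqrt V)$.
\end{lem}

\begin{proof}
In the informed version, $\sum\omega_t=15g\iota M\sum\ell_t\le15\iota\kappa gM$.

In the blind version, let $\Omega=\sum_{t\in\LL}w_t\omega_t^2$. For $t\in\LL$, the Sherman--Morrison formula gives
\[
w_tH_{t-1}^{-1}\phi_t\phi_t^\top H_{t-1}^{-1}=(1+\ell_t)(H_{t-1}^{-1}-H_t^{-1})\preceq2(H_{t-1}^{-1}-H_t^{-1}).
\]
The right side telescopes, so for each $s\in\LL$,
\[
\sum_{t\in\LL,\,t>s}w_t(\phi_t^\top H_{t-1}^{-1}u_s)^2\le2\|u_s\|_{H_s^{-1}}^2\le\frac2{M^2}.
\]
By \eqref{eq:v}, $v_s^2\le2\xi_s^2+8\omega_s^2$. Also $a_s\ge a_{\min}$, and $M^2a_s\ge qM^2\ell_s=q/w_s$. Hence
\[
\sum_{t\in\LL}w_t\|H_{t-1}^{-1}\phi_t\|_{S_{t-1}}^2\le\sum_{s\in\LL}\frac{2v_s^2}{M^2a_s}
\le\frac{4}{M^2a_{\min}}\sum_{s\in\LL}\xi_s^2+\frac{16}{q}\,\Omega .
\]
Squaring the width in \eqref{eq:blind} and using Lemma~\ref{lem:basic}, we obtain
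\[
\Omega\le450\iota^2\kappa+\frac{64\iota}{M^2a_{\min}}\sum_{s\in\LL}\xi_s^2+\frac{256\iota}{q}\,\Omega .
\]
The last coefficient equals $1/2$. The choice \eqref{eq:g} ensures $1/a_{\min}\le8\kappa g^2$, and Lemma~\ref{lem:scalar} gives $\sum\xi_s^2\le2V+4M^2\iota$. Therefore
\[
M^2\Omega\le900\iota^2\kappa M^2+1024\iota\kappa g^2(2V+4M^2\iota).
\]
Finally, $\sum1/w_t=M^2\sum\ell_t\le M^2\kappa$, so the Cauchy--Schwarz inequality gives
\[
\sum_{t\in\LL}\omega_t\le\sqrt{\kappa M^2\Omega}\le30\iota\kappa M+64\iota\kappa g(M+\sqrt V). \qedhere
\]
\end{proof}

\paragraph{Putting pieces together}
Let $\epsilon=4\iota\ell_{\min}(q+3\sqrt V)$. By Theorem~\ref{thm:conf} and Lemmas~\ref{lem:scale} and~\ref{lem:settled}, every $x\in\D_t$ satisfies $\langle x,\theta^*\rangle\le\mathrm{Ind}_t(x)+\epsilon$. The played action has $\mathrm{Ind}_t(\phi_t)\le\mu_t+\epsilon$ if it is settled, and $\mathrm{Ind}_t(\phi_t)\le\mu_t+2\omega_t$ otherwise.

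Since $\phi_t$ maximizes the index, the regret of round $t$ is at most $2\epsilon$, plus $2\omega_t$ in a learning round. We sum over the rounds, using $T\ell_{\min}=\kappa g$ and applying Lemma~\ref{lem:width} in each epoch:
\[
\Reg(T)\le(8+188J)\,\iota\kappa g\,(q+3\sqrt V)\le600J\iota\kappa g(\sqrt V+q).
\]

In the version without queries, Lemmas~\ref{lem:scale} and~\ref{lem:settled} still hold, and the index $1$ bounds every mean reward from above. A round with a settled action therefore costs at most $2\epsilon$ as before. By Lemma~\ref{lem:basic}, the learning rounds of an epoch cost at most $2T/g\le2\kappa g$ in total. So the same bound holds. \qed

\section{Auxiliary Lemmas}\label{app:aux}

Both lemmas use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $\lambda$ with probability at most $1/\lambda$. The first lemma is standard.

\begin{lem}\label{lem:scalar}
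Let $X_t\in[0,1]$ be $\F_t$-measurable. Each of the following holds for all $t$ simultaneously, with probability at least $1-e^{-\iota}$:
\[
\sum_{s\le t}X_s\le2\sum_{s\le t}\E_sX_s+\iota,\qquad\qquad
\sum_{s\le t}\E_sX_s\le2\sum_{s\le t}X_s+2\iota .
\]
\end{lem}

\begin{proof}
On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Hence $\exp\sum_{s\le t}(X_s-2\E_sX_s)$ and $\exp\sum_{s\le t}(\frac12\E_sX_s-X_s)$ are supermartingales. Apply Ville's inequality with $\lambda=e^\iota$.
\end{proof}

\begin{lem}\label{lem:vector}
Let $M,R>0$ be constants, and let $H_0\preceq H_1\preceq\cdots$ be adapted positive definite matrices. Let $u_t$ be $\F_{t-1}$-measurable with $\|u_t\|_{H_{t-1}^{-1}}\le1/M$, and let $\zeta_t$ be $\F_t$-measurable with $|\zeta_t|\le R$. With probability at least $1-2e^{-\iota}$, for all $t$,
\[
M\Big\|\sum_{s\le t}u_s\zeta_s\Big\|_{H_t^{-1}}\le\sum_{s\le t}|\E_s\zeta_s|+\frac1R\sum_{s\le t}\E_s\zeta_s^2+R\iota .
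\]
\end{lem}

\begin{proof}
Following \citet{pinelis1994}, let $F(x)=\cosh\|x\|$. This function is smooth and $\|\nabla F\|\le F$. Its Hessian has eigenvalues $\cosh\|x\|$ and $\sinh\|x\|/\|x\|$, both at most $F(x)$. For $\|y\|\le1$ and $\alpha\in[0,1]$ we have $F(x+\alpha y)\le e^\alpha F(x)$. Since $\int_0^1(1-\alpha)e^\alpha\,d\alpha=e-2<1$, Taylor's formula gives
\[
F(x+y)\le F(x)+\langle\nabla F(x),y\rangle+\|y\|^2F(x).
\]
Let $D_t=(M/R)\sum_{s\le t}u_s\zeta_s$. Apply this inequality with $x=H_{t-1}^{-1/2}D_{t-1}$ and $y=(M/R)H_{t-1}^{-1/2}u_t\zeta_t$. Since $\|D_t\|_{H_t^{-1}}\le\|D_t\|_{H_{t-1}^{-1}}=\|x+y\|$, we get
\[
\E_t\cosh\|D_t\|_{H_t^{-1}}\le\Big(1+\frac{|\E_t\zeta_t|}{R}+\frac{\E_t\zeta_t^2}{R^2}\Big)\cosh\|D_{t-1}\|_{H_{t-1}^{-1}} .
\]
Thus $\cosh\|D_t\|_{H_t^{-1}}\cdot\exp\big(-\sum_{s\le t}(|\E_s\zeta_s|/R+\E_s\zeta_s^2/R^2)\big)$ is a supermartingale that starts at $1$. Apply Ville's inequality with $\lambda=e^\iota/2$, use $\cosh a\ge e^a/2$, take logarithms, and multiply by $R$.
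\end{proof}

\end{document}
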